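# A short proof of the refined common cause principle

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian networks; Common cause principle; Information flows; Multi-information

**Abstract.** Ay's refinement of Reichenbach's principle bounds the multi-information of observed nodes of a Bayesian network by causal information flows, and shows that these flows can be computed on certain boundary sets. We derive the whole theorem from one formula for the information crossing a cut. The proof uses no auxiliary network, no graph separation criterion and no identifiability theorem. It also shows that Ay's sharper bound for causally unrelated nodes holds for arbitrary nodes.

## 1. Introduction

### 1.1. The problem of explaining dependence

By Reichenbach's principle [9], dependence between two variables requires a causal connection between them, either from one to the other or through a common cause. Ay [1] made this quantitative for any number of nodes of a Bayesian network. His main theorem [1, Theorem 4] divides the ancestors of each observed node into a cause set and an effect set. It bounds the multi-information of the observed nodes by the flows between these sets, in the sense of Ay and Polani [2], and identifies each flow with a flow between two boundary sets.

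The proof in [1] has four ingredients:

1. a graphical criterion for intervention and observation to agree [1, Theorem 2];
2. two conditional independence statements obtained from graph separation criteria;
3. a bound in terms of the flows from parents to single nodes [1, Theorem 3];
4. the construction of a coarse-grained Bayesian network, to which that bound is applied.

A second auxiliary network then gives a sharper bound when no observed node is a cause of another [1, Corollary 1].

We know of no other proof of the theorem. The closest later work is that of Steudel and Ay [10], who obtain lower bounds on the entropy of common ancestors. Further entropic constraints on partially observed networks appear in [3,7]. These results concern different inequalities.

Here the four ingredients are replaced by one short computation in the original network (Lemma 1) and a suitable choice of ancestral sets. The chain rule then finishes the proof. Ay's local bound becomes another instance of the same argument, and his sharper bound follows without its structural hypothesis.

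The underlying tools are classical. The chain rule along a topological order is used in [5, Section 3] for fully observed networks, and in Ay's proof of the local bound. Reading a product of kernels as a causal effect goes back to Pearl [8] and Tian and Pearl [11]. The cancellation in Lemma 1 is an elementary case of the factorization argument behind the Markov properties [6]. Our contribution is to combine these so that one formula gives both the equalities and the inequality of the theorem.

### 1.2. An example

Let $Z$ be the only parent of each of $Y_1,Y_2,Y_3$. Their multi-information satisfies

$$
\begin{aligned}
I(Y_1,Y_2,Y_3)&=I(Y_1:Y_2)+I(Y_1,Y_2:Y_3)\\
&\le I(Z,Y_1:Y_2)+I(Z,Y_1,Y_2:Y_3)\\
&=I(Z:Y_2)+I(Z:Y_3).
\end{aligned}
$$

In each term we enlarged the earlier variables to an ancestral set, and then kept only the part of that set which sends an edge to the next variable. The general proof makes the same two moves.

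### 1.3. Organization of the paper

Section 2 fixes the notation, and Section 3 states the lemma on cuts. Section 4 states Ay's two theorems, of which Theorem 2 is the main one, and the strengthened corollary. The proofs are in the Appendix.

## 2. Preliminaries from causality and information theory

### 2.1. Directed acyclic graphs

Let $(V,E)$ be a finite directed graph without directed cycles, and let $\mathrm{pa}(v)$ be the set of parents of $v$. We write $v\rightsquigarrow w$ if a directed path, possibly of length zero, leads from $v$ to $w$. A set is *ancestral* if it contains the parents of each of its nodes. The sets

$$\mathrm{an}(S):=\{v: v\rightsquigarrow w\text{ for some }w\in S\}$$

are ancestral, and so are their unions and intersections.

Throughout, $v_1,\dots,v_n$ are distinct nodes, called *observed*. We call $v_j$ *initial* if no other observed node has a path to it. Since $\rightsquigarrow$ is a partial order, an initial node exists. The observed nodes can be renumbered, with any prescribed initial node first, so that

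$$l<i\quad\Longrightarrow\quad v_i\not\rightsquigarrow v_l. \tag{1}$$

### 2.2. Bayesian networks and interventions

A Bayesian network $\mathfrak B=(V,E,k)$ assigns to each node $v$ a finite state set and a Markov kernel $k^v(x_{\mathrm{pa}(v)};x_v)$. Zero entries are allowed. For $S\subseteq V$ put

$$k^S(x):=\prod_{v\in S}k^v(x_{\mathrm{pa}(v)};x_v).$$

The joint distribution is $p:=k^V$, and $X_S$ denotes the random configuration on $S$. The variable $X_\emptyset$ is constant. We have

$$p(x_U)=k^U(x)\qquad\text{for every ancestral set }U. \tag{2}$$

Indeed, sum out the nodes outside $U$, children before parents. When its turn comes, each of these variables occurs only in its own kernel, which sums to one.

For disjoint sets $C$ and $D$, the *causal effect* $p(x_D\,\|\,x_C)$ is the probability of $x_D$ after the kernels of the nodes $v\in C$ have been replaced by point masses at $x_v$.

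### 2.3. Information measures

With $H$ denoting Shannon entropy, the *multi-information* is

$$I(Y_1,\dots,Y_n):=\sum_{i=1}^n H(Y_i)-H(Y_1,\dots,Y_n).$$

For two variables this is the mutual information $I(Y_1:Y_2)$. Telescoping gives the chain rule

$$I(Y_1,\dots,Y_n)=\sum_{i=2}^n I(Y_1,\dots,Y_{i-1}:Y_i). \tag{3}$$

The only information inequality we use is monotonicity [4, Chapter 2]:

$$0\le I(X_C:X_D)\le I(X_{C'}:X_{D'})\qquad\text{if }C\subseteq C',\ D\subseteq D'. \tag{4}$$

The *causal information flow* $\mathbb F(X_C\to X_D)$ is the mutual information of the distribution $p(x_C)\,p(x_D\,\|\,x_C)$; see [1,2].

## 3. Information flows across a cut

A *cut* is a pair $(U,B)$ of disjoint node sets such that $U$ and $U\cup B$ are ancestral. An *entry node* of $B$ is a node of $B$ with a parent outside $B$. Among the entry nodes and their parents, let $\partial^-B$ consist of those outside $B$, and let $\partial^+B$ consist of those inside $B$. Thus $\partial^-B\subseteq U$ is the set of all outside parents of $B$.

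**Lemma 1.** *Let $(U,B)$ be a cut in a Bayesian network, let $\partial^-B\subseteq C\subseteq U$, and let $D\subseteq B$. Then*

$$\mathbb F(X_C\to X_D)=I(X_C:X_D)=I(X_U:X_D). \tag{5}$$

*If $D\supseteq\partial^+B$, this common value is $I(X_U:X_B)$.*

**Example 1.** The entry nodes alone would not suffice in the last statement. In the graph $1\to3\leftarrow2$, let $X_1,X_2$ be independent fair bits, and let $X_3$ be their sum modulo 2. For $U=\{1\}$ and $B=\{2,3\}$, the only entry node is $3$, while $\partial^+B=\{2,3\}$. Here $I(X_1:X_3)=0$, but $I(X_1:X_B)$ is one bit. ★

## 4. Bounds on stochastic dependence

### 4.1. Flows from parents

Cuts in which $B$ is a single node give the local bound. We include it for completeness; the proof of the main theorem does not use it.

**Theorem 1** (Ay [1, Theorem 3]). *For distinct nodes $v_1,\dots,v_n$ of a Bayesian network,*

$$I(X_{v_1},\dots,X_{v_n})\le\max_{j}\sum_{i\ne j}\mathbb F(X_{\mathrm{pa}(v_i)}\to X_{v_i})\le\sum_{i=1}^n\mathbb F(X_{\mathrm{pa}(v_i)}\to X_{v_i}).$$

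### 4.2. Flows from common causes

Put $\varphi(v):=\{l:v\rightsquigarrow v_l\}$. Ay's cause and effect sets are

$$A_i:=\{v:\varphi(v)\supsetneq\varphi(v_i)\},\qquad B_i:=\{v:\varphi(v)=\varphi(v_i)\}.$$

In particular, $v_i\in B_i$. Our proof works with the ancestral set

$$U_i:=\mathrm{an}\big(\{v_l: v_i\not\rightsquigarrow v_l\}\big).$$

The inclusion $\varphi(v)\supseteq\varphi(v_i)$ holds exactly when $v\in\mathrm{an}(v_i)$. In that case it is strict exactly when $v\in U_i$. Hence

$$A_i=\mathrm{an}(v_i)\cap U_i,\qquad B_i=\mathrm{an}(v_i)\setminus U_i; \tag{6}$$

compare [1, Eq. (25)]. The advantage of $U_i$ over $A_i$ is that, under the numbering (1), it contains all ancestors of all earlier observed nodes.

Finally, put $\partial_i^\pm:=\partial^\pm B_i$. In [1], $\partial_i^-$ and $\partial_i^+$ are defined as the Markov blankets of $B_i$ and $A_i$ in the subgraph on $\mathrm{an}(v_i)$. The two definitions agree. The blanket of a set consists of the outside nodes that share a family $\{w\}\cup\mathrm{pa}(w)$ with one of its nodes. Since $A_i$ is ancestral, a family in this subgraph meets both $A_i$ and $B_i$ exactly when $w$ is an entry node of $B_i$.

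**Theorem 2** (Ay [1, Theorem 4]). *For distinct nodes $v_1,\dots,v_n$ of a Bayesian network and every $i$,*

$$\mathbb F(X_{A_i}\to X_{B_i})=I(X_{A_i}:X_{B_i})=I(X_{\partial_i^-}:X_{\partial_i^+})=\mathbb F(X_{\partial_i^-}\to X_{\partial_i^+}). \tag{7}$$

*Moreover,*

$$
\begin{aligned}
I(X_{v_1},\dots,X_{v_n})&\le I(X_{B_1},\dots,X_{B_n})\\
&\le\max_j\sum_{i\ne j}\mathbb F(X_{A_i}\to X_{B_i})\le\sum_{i=1}^n\mathbb F(X_{A_i}\to X_{B_i}).
\end{aligned}
\tag{8}
$$

The next statement is proved in [1, Corollary 1] under the hypothesis that $v_i\not\rightsquigarrow v_j$ for all $i\ne j$. Our proof does not need that hypothesis, so the bound applies without any knowledge of the causal relations among the observed nodes.

**Corollary 1.** *For arbitrary distinct nodes $v_1,\dots,v_n$ and every $i$,*

$$\mathbb F(X_{A_i}\to X_{v_i})=I(X_{A_i}:X_{v_i})=I(X_{\partial_i^-}:X_{v_i})=\mathbb F(X_{\partial_i^-}\to X_{v_i}). \tag{9}$$

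*Moreover,*

$$I(X_{v_1},\dots,X_{v_n})\le\max_j\sum_{i\ne j}\mathbb F(X_{A_i}\to X_{v_i})\le\sum_{i=1}^n\mathbb F(X_{A_i}\to X_{v_i}). \tag{10}$$

In all three results, the proofs show that the maximum over $j$ may be replaced by the value at any $j$ for which $v_j$ is initial.

**Example 2.** In the chain $1\to2\to3$, let $X_1=X_2$ be a fair bit. Let $X_3$ arise by flipping $X_2$ with probability $\varepsilon\in(0,\tfrac12)$. Observe $v_1=1$ and $v_2=3$, so that $A_1=\emptyset$, $A_2=\{1\}$ and $B_2=\{2,3\}$.

The bound (8) is one bit. The bound (10) equals $I(X_1:X_3)=1-h(\varepsilon)$, where $h$ is the binary entropy. This case is not covered by [1, Corollary 1], because $v_1\rightsquigarrow v_2$. Omitting the term of the non-initial node $v_2$ would give zero, so the omitted index cannot be chosen arbitrarily. ★

## Appendix. Proofs

**Proof of Lemma 1.** Write $x_-$ and $x_+$ for the configurations on $\partial^-B$ and $\partial^+B$.

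*Step 1.* By (2), $p(x_U,x_B)=p(x_U)\,k^B(x)$, and $k^B$ involves only $x_-$ and $x_B$. Summing over $x_{U\setminus C}$ and $x_{B\setminus D}$ gives

$$p(x_C,x_D)=p(x_C)\,K_D(x_-;x_D),\qquad K_D(x_-;x_D):=\sum_{x_{B\setminus D}}k^B(x). \tag{11}$$

This holds whatever the kernels on $C$ are, and $K_D$ does not involve them. Replacing them by point masses shows that $p(x_D\,\|\,x_C)=K_D(x_-;x_D)$. Thus the distribution defining the flow is $p(x_C,x_D)$ itself, and

$$\mathbb F(X_C\to X_D)=I(X_C:X_D)=\mathbb E\log_2\frac{K_D(X_-;X_D)}{\sum_{x'_-}p(x'_-)\,K_D(x'_-;X_D)}. \tag{12}$$

The expectation is with respect to $p$, and both parts of the fraction are almost surely positive. The right-hand side does not depend on $C$. Comparing with $C=U$ proves (5).

*Step 2.* Write $k^B(x)=f(x_-,x_+)\,g(x_B)$, where $f$ is the product of the kernels of the entry nodes and $g$ is the product of the remaining kernels. If $D\supseteq\partial^+B$, then

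$$K_D(x_-;x_D)=f(x_-,x_+)\sum_{x_{B\setminus D}}g(x_B).$$

The last sum does not involve $x_-$, so it cancels from the fraction in (12). What remains does not depend on $D$. Comparing with $D=B$ finishes the proof. ∎

**Proof of Theorem 1.** Number the observed nodes as in (1), and put $N_i:=\{v:v_i\not\rightsquigarrow v\}$. This set is ancestral and contains $\mathrm{pa}(v_i)$ and $v_1,\dots,v_{i-1}$, but not $v_i$. So $(N_i,\{v_i\})$ is a cut, and (3), (4) and (5) give

$$I(X_{v_1},\dots,X_{v_n})\le\sum_{i=2}^n I(X_{N_i}:X_{v_i})=\sum_{i=2}^n\mathbb F(X_{\mathrm{pa}(v_i)}\to X_{v_i}).$$

The theorem follows because flows are non-negative. ∎

**Proof of Theorem 2.** By (6), $U_i$ and $B_i$ are disjoint, and $U_i\cup B_i=U_i\cup\mathrm{an}(v_i)$ is ancestral. So $(U_i,B_i)$ is a cut. The parents of $B_i$ lie in $\mathrm{an}(v_i)$, whence $\partial_i^-\subseteq A_i\subseteq U_i$. Lemma 1, with $(C,D)=(A_i,B_i)$ and $(C,D)=(\partial_i^-,\partial_i^+)$, shows that all four quantities in (7) equal $I(X_{U_i}:X_{B_i})$.

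Number the observed nodes as in (1). For $l<i$ we have $B_l\subseteq\mathrm{an}(v_l)\subseteq U_i$. Therefore, by (4),

$$
\begin{aligned}
I(X_{v_1},\dots,X_{v_{i-1}}:X_{v_i})&\le I(X_{B_1},\dots,X_{B_{i-1}}:X_{B_i})\\
&\le I(X_{U_i}:X_{B_i})=\mathbb F(X_{A_i}\to X_{B_i}).
\end{aligned}
$$

Sum over $i=2,\dots,n$ and apply (3). Since flows are non-negative, this gives (8). ∎

**Proof of Corollary 1.** Use the same cuts and numbering, now with $D=\{v_i\}$. By (5), all four quantities in (9) equal $I(X_{U_i}:X_{v_i})$. By (4), this is at least $I(X_{v_1},\dots,X_{v_{i-1}}:X_{v_i})$. Summing over $i=2,\dots,n$ gives (10). ∎
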